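# Bounding the Output saves One Degree in Distribution-Free Learning of Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

A degree-$k$ polynomial that is bounded on $\{-1,1\}^d$ can be learned from $O(\log d)$ uniformly random examples. Regression, which works for every input distribution, uses order $d^k$. We determine the distribution-free sample complexity. For fixed $k\ge2$ and squared error $\varepsilon$, it is $\Theta(d^{k-1}/\varepsilon)$ without noise and $\Theta(\min\{d^{k-1}/\varepsilon^2,d^k/\varepsilon\})$ in the agnostic case. Both rates are attained in polynomial time. For degrees up to a small multiple of $d$, the sample complexity at small constant error is the number of monomials divided by $d$. This holds up to an absolute constant if $k\ge\log d$, and up to a factor $O(k^3)$ otherwise. For acceptance probabilities of $t$-query quantum algorithms, which are bounded polynomials of degree $2t$, it is $\Theta\big(\binom d{\le t}\big)$.

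## 1 Introduction

Bounded low-degree polynomials have proved much easier to learn than their number of coefficients suggests. Under the uniform distribution on $\{-1,1\}^d$, the algorithm of Linial et al. (1993) uses $O(d^k\log d)$ examples at fixed degree and accuracy. Iyer et al. (2021) reduced this to $O(d^{k-1}\log d)$. Eskenazis and Ivanisvili (2022) reached $O(\log d)$, which is optimal (Eskenazis et al., 2023). Similar results followed for quantum processes and quantum query algorithms (Huang et al., 2023; Arunachalam et al., 2024).

These guarantees all need a special input distribution. For arbitrary distributions, the standard guarantee is the $O(d^k)$ of regression on all monomials, which ignores boundedness. To our knowledge the correct order was open.

The answer decides whether logarithmic learning is a property of the class or of the distribution. It also bears on the regularization of Polynomial Nets. Zhu et al. (2022) rewrite a Hadamard product of linear maps as one linear map acting on a tensor power of the input. Hölder's inequality and Massart's lemma then give Rademacher complexity $O(\sqrt{k\log d/n})$ under weight-norm constraints. Our class consists exactly of their degree-$k$ CCP networks, of any width, when the *output* on the cube is constrained in place of the weights.

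We keep their plan, which is to linearize and then bound a random sum of lifted inputs in a dual norm. The difficulty is that our norm is only given implicitly, by $2^d$ output constraints. Our contributions are the following.

**Bounds for polynomials.** We determine the Rademacher complexity and the fat-shattering dimension at all small scales (Theorems 1 and 2). Boundedness saves a factor of $d$ over counting monomials, and no more.

**Bounds for quantum query algorithms.** For fixed $t$, their fat-shattering dimension at a small constant scale is $\Theta(d^t)$ (Theorem 4). General bounded polynomials of the same degree have $\Theta(d^{2t-1})$.

**Optimal learning rates.** We obtain matching sample complexity bounds for every fixed $k\ge 2$, with and without noise (Theorems 5 and 6). The lower bounds apply to all learners, even those that know the input distribution.

## 2 Rademacher Complexity and fat-shattering bounds for bounded polynomials

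**Notation.** For $S\subseteq[d]$ let $\chi_S(z)=\prod_{i\in S}z_i$. The lift
$$\phi_k(z)=(\chi_S(z))_{|S|\le k}$$
lists the distinct monomials in the $k$-th tensor power of $(1,z)$. Its length is $N_k=\sum_{i\le k}\binom di$, and $(d/k)^k\le N_k\le(ed/k)^k$. A polynomial of degree at most $k$ is $f=\langle\hat f,\phi_k\rangle$. Norms of functions refer to the uniform measure. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences.

**Assumptions.** The input distribution on $\{-1,1\}^d$ is arbitrary. Throughout, $2\le k\le c_0d$ and $1\le t\le c_0d$, where $c_0$ is a sufficiently small absolute constant. In particular $d$ is large. We put $\gamma_0=1/4000$.

**Definition 1 (Empirical Rademacher Complexity).** For $Z=(z_1,\dots,z_n)$ and independent uniform signs $\sigma_j$,
$$\mathcal R_Z(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_j\sigma_jf(z_j).$$

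**Definition 2 (Fat-shattering dimension).** Points $z_1,\dots,z_n$ are $\gamma$-shattered if there are levels $r_j$ such that, for every sign vector $\sigma$, some $f\in\mathcal F$ has $\sigma_j(f(z_j)-r_j)\ge\gamma$ for all $j$. The largest such $n$ is $\mathrm{fat}_\gamma(\mathcal F)$.

### 2.1 Bounded polynomials

Let $\mathcal P_k$ be the class of functions $\{-1,1\}^d\to[-1,1]$ of degree at most $k$. Write
$$N=N_k,\qquad \Lambda=\begin{cases}k^3,&k<\log d,\\ 1,&k\ge\log d.\end{cases}$$
The next two theorems are proved in Appendix D.

**Theorem 1.** *Every sample $Z$ of size $n$ satisfies*
$$\mathcal R_Z(\mathcal P_k)\le C\sqrt{\frac{\Lambda N}{dn}}.$$
*If $n\ge N/d$ and the points are independent and uniform, then $\mathbb E\,\mathcal R_Z(\mathcal P_k)\ge c\sqrt{N/(dn)}$.*

**Proof sketch of Theorem 1.** After lifting, we must bound the largest correlation of $f\in\mathcal P_k$ with a Gaussian polynomial $G$. Removing $N/d$ directions leaves a coefficient covariance of norm at most $d$. The correlation only sees the low-degree part of $G$, so we may replace $G$ by any function with nearly the same low-degree part.

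For $k\ge\log d$, a normalized hyperbolic sine of $G$ is such a function, and its $L_1$ norm is smaller by a factor of order $\sqrt d$. For smaller $k$, we make a similar replacement against each partial derivative of $f$, using a sine. The lower bound tests the random signs against their own kernel sum.

**Theorem 2.** *For $0<\gamma\le\gamma_0$,*
$$c\min\Big\{\frac N{d\gamma^2},N\Big\}\le\mathrm{fat}_\gamma(\mathcal P_k)\le\min\Big\{\frac{C\Lambda N}{d\gamma^2},N\Big\}.$$

### 2.2 Quantum query algorithms

Let $\mathcal Q_t$ be the class of acceptance probabilities of quantum algorithms that make at most $t$ queries to $z$. Queries may be adaptive and the workspace is unlimited, so the class is convex.

The final amplitudes have degree at most $t$ (Beals et al., 2001). Hence every $f\in\mathcal Q_t$ satisfies
$$f(z)=\phi_t(z)^\top P\,\phi_t(z)\in[0,1]\quad\text{for some real }P\succeq0.\tag{1}$$
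Write $D=N_t$. The next two theorems are proved in Appendix E.

**Theorem 3.** *Every sample $Z$ of size $n$ satisfies $\mathcal R_Z(\mathcal Q_t)\le\sqrt{8D\log(2D)/n}$.*

**Theorem 4.** *For $0<\gamma\le\gamma_0$,*
$$c\min\Big\{\frac D{\gamma^2},\frac{D^2}{9^t}\Big\}\le\mathrm{fat}_\gamma(\mathcal Q_t)\le\min\Big\{\frac{64D}{\gamma^2},N_{2t}\Big\}.$$

For fixed $t$, both sides have order $\min\{d^t/\gamma^2,d^{2t}\}$. At $\gamma=\gamma_0$ they have order $D$, uniformly in $t$.

## 3 Algorithms

Empirical risk minimization over $\mathcal P_k$ involves $2^d$ constraints. For fixed $k$ we can replace them by a single norm constraint. Set
$$p=\frac{2k}{k+1},\qquad q=\frac{2k}{k-1},\qquad X=\|\phi_k(z)\|_q=N^{1/q}.$$
The Bohnenblust–Hille inequality (Lemma 2) gives $\|\hat f\|_p\le\beta_k$ on $\mathcal P_k$, with $\beta_k$ independent of $d$. Moreover,
$$X^2=N^{1-1/k}\le kN/d.\tag{2}$$
We therefore run the $p$-norm algorithm (see Gentile, 2003) on the lifted inputs.

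> **Algorithm 1: Lifted $p$-norm regression**
>
> **Input:** examples $(z_j,y_j)_{j\le n}$ with $|y_j|\le1$, and a step size $\eta$.
>
> Set $\theta_1=0$. For $j=1,\dots,n$:
> 1. Let $w_j$ be the gradient of $\frac12\|\cdot\|_q^2$ at $\theta_j$.
> 2. Let $h_j(z)$ be $\langle w_j,\phi_k(z)\rangle$ clipped to $[-1,1]$.
> 3. Set $\theta_{j+1}=\theta_j+\eta\,(y_j-h_j(z_j))\,\phi_k(z_j)$.
>
> **Output:** $\frac1n\sum_jh_j$.

**Theorem 5.** *With $\eta=\beta_k/(X\sqrt{12n})$, every sequence of examples and every $f\in\mathcal P_k$ satisfy*
$$\sum_j(y_j-h_j(z_j))^2-\sum_j(y_j-f(z_j))^2\le7\beta_kX\sqrt n.$$
*If $y_j=f(z_j)$ for all $j$, then $\eta=1/(3X^2)$ gives $\sum_j(y_j-h_j(z_j))^2\le3\beta_k^2X^2$.*

Let $n_{\rm ag}(\mathcal F,\varepsilon)$ be the least sample size at which some learner has expected excess squared loss at most $\varepsilon$ over $\mathcal F$, for every distribution on $\{-1,1\}^d\times[-1,1]$. Define $n_{\rm re}$ in the same way for noiseless labels $y=f(z)$ with $f\in\mathcal F$.

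**Theorem 6.** *For $0<\varepsilon\le\gamma_0^2/4$,*
$$c\min\Big\{\frac N{d\varepsilon^2},\frac N\varepsilon\Big\}\le n_{\rm ag}(\mathcal P_k,\varepsilon)\le C\min\Big\{\frac{\Lambda N}{d\varepsilon^2},\frac N\varepsilon\Big\},$$
$$\frac{cN}{d\varepsilon}\le n_{\rm re}(\mathcal P_k,\varepsilon)\le\frac{Ck\beta_k^2N}{d\varepsilon},$$
$$c\min\Big\{\frac D{\varepsilon^2},\frac{D^2}{9^t\varepsilon}\Big\}\le n_{\rm ag}(\mathcal Q_t,\varepsilon)\le C\min\Big\{\frac{D\log^3(1/\varepsilon)}{\varepsilon^2},\frac{N_{2t}}\varepsilon\Big\}.$$
*Also $n_{\rm re}(\mathcal Q_t,\varepsilon)\ge cD/\varepsilon$. For fixed $k$, both rates for $\mathcal P_k$ are attained in time polynomial in $d$ and $1/\varepsilon$.*

Theorems 5 and 6 are proved in Appendix F.

Some gaps remain. When $k$ grows but stays below $\log d$, our bounds differ by $O(k^3)$, and the noiseless $1/\varepsilon$ rate carries the constant $k\beta_k^2$. The quantum rates leave a factor $\log^3(1/\varepsilon)$ and, at very small $\varepsilon$, a factor exponential in $t$. We claim computational efficiency only for $\mathcal P_k$ with fixed $k$.

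## 4 Conclusion

Logarithmic learning of bounded polynomials depends on the input distribution. For fixed $k\ge2$, the worst distribution requires $\Theta(d^{k-1})$ examples. Output constraints therefore cannot replace weight constraints in dimension-insensitive bounds for Polynomial Nets of unrestricted width. Quantum algorithms with two or more queries are strictly easier to learn than bounded polynomials of the same degree. We leave open whether Theorem 1 holds with $\Lambda=1$ for all $2\le k\le c_0d$.

## A Appendix introduction

- Appendix B discusses earlier work and the ideas we borrow.
- Appendix C states the results we cite and proves a shattering lemma.
- Appendices D and E treat polynomials and quantum algorithms, respectively.
- Appendix F proves the learning guarantees.

## B Related Work

**Bounded polynomials.** Eskenazis and Ivanisvili (2022) introduced the Bohnenblust–Hille inequality to learning theory. For fixed $k$, our upper bounds are short consequences of that inequality and the linearization of Zhu et al. (2022). A distribution-free bound $O(d^{k-1}\log d)$ can also be extracted from the Fourier $\ell_1$ estimate of Iyer et al. (2021).

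Our argument for growing $k$ uses neither estimate. Its random restriction follows Dinur et al. (2007). Splitting a function of a Gaussian into a linear part and a remainder goes back at least to Rietz (1974).

Our lower bound uses a cube analogue of the tensor interpolant with which Bubeck et al. (2021) fit random labels on the sphere at fixed degree. We need constants independent of the degree, and all small margins.

**Quantum algorithms.** Bounded quadratics agree with one-query algorithms up to scaling (Aaronson et al., 2016), which is consistent with our bounds at $t=1$. This equivalence fails at higher degrees (Arunachalam et al., 2019). Escudero Gutiérrez et al. (2026) give recent inequalities and simulation results for the associated polynomials.

Ambainis et al. (2013) combine (1) with a spectral norm bound under the uniform measure. Cheng et al. (2016) study the fat-shattering dimension of measurements on known states. In our setting the sample is arbitrary, and the unknown algorithm determines the state as well as the measurement.

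## C Background

### C.1 Well-known Lemmas

**Lemma 1 (Hypercontractivity; O'Donnell, 2014, Chapter 9).** A real or complex polynomial $f$ of degree at most $k$ on the cube satisfies $\|f\|_a\le(a-1)^{k/2}\|f\|_2$ for $a\ge2$.

**Lemma 2 (Defant et al., 2019).** Every $f\in\mathcal P_k$ satisfies $\|\hat f\|_{2k/(k+1)}\le\beta_k$, where $\beta_k=C^{\sqrt{k\log k}}$.

**Lemma 3 (Bernstein's inequality).** A real univariate polynomial $h$ of degree at most $k$ satisfies $|h'(0)|\le k\max_{[-1,1]}|h|$.

**Lemma 4 (Kiefer and Wolfowitz, 1960).** If $u_1,\dots,u_n$ span $\mathbb R^r$, there is a probability vector $\mu$ such that $u_j^\top(\sum_i\mu_iu_iu_i^\top)^{-1}u_j\le r$ for all $j$.

**Lemma 5.** Let $v_j\in\mathbb R^r$ and $s^2=\|\sum_j(v_jv_j^\top)^2\|_{\rm op}$. The norm $\|\sum_j\sigma_jv_jv_j^\top\|_{\rm op}$ has mean at most $s\sqrt{2\log(2r)}$ over uniform signs (Tropp, 2015). For some choice of signs it is at most $4s$ (Kyng et al., 2020).

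**Lemma 6.** Let the labels and the functions in $\mathcal F$ take values in $[-1,1]$, and use the squared loss.

(a) By symmetrization and contraction, empirical risk minimization has expected excess loss at most $C\sup_Z\mathcal R_Z(\mathcal F)$.

(b) If $\mathcal F$ lies in a linear space of dimension $r$, the predictor of Forster and Warmuth (2002) has expected excess loss at most $Cr/n$. It is computable from the $r$ features in time polynomial in $r$ and $n$.

(c) Dudley's integral and the entropy bound of Mendelson and Vershynin (2003) give, for $0<\alpha<1$,
$$\mathcal R_Z(\mathcal F)\le4\alpha+\frac C{\sqrt n}\int_\alpha^1\sqrt{\mathrm{fat}_{c\gamma}(\mathcal F)\log(2/\gamma)}\,d\gamma.$$

### C.2 From random signs to shattering

**Lemma 7.** *Let $\mathcal F$ be convex, $r\in\mathbb R$, $\gamma>0$ and $n\ge10$. Let $Z$ be a random sample of size $n$, and let $\sigma$ be an independent uniform sign vector. Suppose that, with probability at least $1/2$, some $f\in\mathcal F$ has $\sigma_j(f(z_j)-r)\ge\gamma$ for all but at most $n/100$ indices. Then there are at least $n/10$ points on which $\mathcal F$ realizes every assignment of values in $[r-\gamma,r+\gamma]$.*

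*Proof.* Fix $Z$ for which at least $2^{n-1}$ sign vectors have the stated property. There are at most $(100e)^{n/100}\le2^{0.081n}$ possible exceptional sets, so one of them serves at least $2^{0.919n-1}$ sign vectors. Outside that set, these vectors give at least $2^{0.909n-1}\ge2^{0.8n}$ distinct patterns.

Since $(10e)^{n/10}<2^{0.8n}$, the Sauer–Shelah lemma gives a set $I$ with $|I|\ge n/10$ on which all patterns occur with margin $\gamma$. Choose one function for each pattern. The convex hull of the vectors $(f(z_j)-r)_{j\in I}$ has support function at least $\gamma\|\cdot\|_1$. It therefore contains $[-\gamma,\gamma]^I$. ∎

## D Results for bounded polynomials

In this appendix $\phi=\phi_k$.

### D.1 Replacing a Gaussian polynomial

**Lemma 8.** *Let $G=\sum_{T\in\mathcal T}\xi_T\chi_T$, where $\mathcal T$ consists of at most $V$ sets of size at most $k$, and $\xi$ is a centered Gaussian vector with covariance $\Sigma\preceq sI$. Let $\Pi$ be the orthogonal projection onto the span of these characters. Let $\tau$ be a positive deterministic function with*
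$$\tau(x)^2\ge\max\{V,\ \mathbb E_\xi G(x)^2\},\qquad\mathbb E_x\tau(x)^2\le2V.$$

*(a) There is a random function $H$ with $|H(x)|\le\sqrt e\,\tau(x)$ and*
$$\mathbb E\|\Pi(G-H)\|_2^2\le2(5^ks)^{3/2}.$$

*(b) For $b\ge1$ and $a\ge2$, there is a random function $H$ with $\mathbb E|H(x)|\le\tau(x)/\sqrt b$ and*
$$\mathbb E\|\Pi(G-H)\|_2^2\le2b^2(5^ks)^{3/2}+2V^{3/2}e^b\,(b^2a^ks/V)^{a/4}.$$

*Proof.* Put $b=1$ in case (a). Let $\Gamma(x,y)=\mathbb E\,G(x)G(y)$ and $\lambda_x=\sqrt b/\tau(x)$. In the two cases define, respectively,
$$H(x)=\frac{e^{\lambda_x^2\Gamma(x,x)/2}}{\lambda_x}\sin(\lambda_xG(x)),\qquad H(x)=\frac{e^{-\lambda_x^2\Gamma(x,x)/2}}{\lambda_x}\sinh(\lambda_xG(x)).$$
The bounds on $|H|$ follow from $|\sin|\le1$ in the first case. In the second they follow from $|\sinh|\le\cosh$ and $\mathbb E\cosh(\lambda_xG(x))=e^{\lambda_x^2\Gamma(x,x)/2}$.

Set $u=\lambda_x\lambda_y\Gamma(x,y)$. In both cases, the Gaussian moment generating function and Gaussian integration by parts give
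$$\mathbb E\,H(x)H(y)=\frac{\sinh u}{\lambda_x\lambda_y},\qquad\mathbb E\,H(x)G(y)=\Gamma(x,y).$$
Thus $G-H$ has covariance $\Gamma(x,y)\,\omega(u)$, where $\omega(u)=\sinh(u)/u-1$ and $\omega(0)=0$. It follows that
$$\mathbb E\|\Pi(G-H)\|_2^2=\mathbb E_{x,y}\Big[\sum_{T\in\mathcal T}\chi_T(x)\chi_T(y)\,\Gamma(x,y)\,\omega(u)\Big].$$

Define $\rho_x(y)=\Gamma(x,y)/(\tau(x)\sqrt V)$, a polynomial of degree at most $k$ in $y$. Since $\Sigma^2\preceq s\Sigma$, we have $\|\Gamma(x,\cdot)\|_2^2\le s\Gamma(x,x)$. Together with the assumptions on $\tau$, this gives
$$\|\rho_x\|_2^2\le s/V,\qquad |u|\le b\min\{1,|\rho_x(y)|\}.$$
The sum over $T$ has $L_2$ norm at most $\sqrt V$ as a function of $y$. By Cauchy–Schwarz in $y$ and $\mathbb E_x\tau\le\sqrt{2V}$,
$$\mathbb E\|\Pi(G-H)\|_2^2\le2V^{3/2}\max_x\|\rho_x\,\omega(u)\|_2.\tag{3}$$

Now $0\le\omega(u)\le e^{|u|}$ always, and $\omega(u)\le u^2$ for $|u|\le1$. In case (a) this gives $|\rho_x|\,\omega(u)\le|\rho_x|^3$. In case (b), splitting according to whether $b|\rho_x|\le1$ gives
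$$|\rho_x|\,\omega(u)\le b^2|\rho_x|^3+e^b(b|\rho_x|)^{a/2}.$$
Lemma 1 yields $\|\rho_x\|_6^3\le(5^ks/V)^{3/2}$ and $\|\rho_x\|_a^2\le a^ks/V$. Substituting into (3) proves both claims. ∎

### D.2 Proof of the upper bound in Theorem 1

**Degrees 2 and 3.** Hölder's inequality, Lemma 2 and Khintchine's inequality with $q\le4$ give
$$n\mathcal R_Z(\mathcal P_k)\le\beta_k\,\mathbb E\Big\|\sum_j\sigma_j\phi(z_j)\Big\|_q\le\beta_kX\sqrt{3n}.$$
Now apply (2). From here on, $k\ge4$.

**Removing the large eigenvalues.** We replace the signs by a standard Gaussian vector $g\in\mathbb R^n$, at the cost of a factor $\sqrt{\pi/2}$. Let $\Phi$ be the matrix with rows $\phi(z_j)$. Let $E$ project onto the eigenvectors of $\Phi\Phi^\top$ with eigenvalue above $nd$. The trace of $\Phi\Phi^\top$ is $nN$, so $E$ has rank at most $N/d$. Write
$$\sum_jg_jf(z_j)=\langle Eg,\Phi\hat f\rangle+\sqrt n\,\langle\xi,\hat f\rangle,\qquad\xi=n^{-1/2}\Phi^\top(I-E)g.$$
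Since $\|\Phi\hat f\|_2\le\sqrt n$, the first term has expected supremum at most $\sqrt{nN/d}$. The covariance $\Sigma$ of $\xi$ satisfies
$$\Sigma\preceq dI,\qquad\Sigma\preceq\frac1n\sum_j\phi(z_j)\phi(z_j)^\top.\tag{4}$$
It remains to show that $W:=\mathbb E\sup_{f\in\mathcal P_k}\langle\xi,\hat f\rangle\le C\sqrt{\Lambda N/d}$.

**The case $k\ge\log d$.** Apply Lemma 8(b) to $G=\langle\xi,\phi\rangle$ with
$$V=N,\quad s=d,\quad\tau(x)^2=N+\mathbb E\,G(x)^2,\quad b=\frac d{8e^4},\quad a=\frac d{e^4k}.$$
The hypotheses hold because $\operatorname{tr}\Sigma\le N$ and $c_0$ is small. Using $d\le e^k$ and $N\ge(d/k)^k$,
$$b^2a^ks/V\le d^3(ak/d)^k\le e^{-k}.$$
Since $ka/4=2b$, we obtain
$$\mathbb E\|\Pi(G-H)\|_2^2\le2d^{7/2}5^{3k/2}+2N^{3/2}e^{-b}.$$
Each term is at most $2N/d$ for small $c_0$. For the first, $d^{9/2}5^{3k/2}\le(e^{9/2}5^{3/2})^k\le c_0^{-k}\le N$. For the second, $\log(d\sqrt N)\le k+\frac k2\log(ed/k)\le b$.

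For every $f\in\mathcal P_k$,
$$\langle\xi,\hat f\rangle=\mathbb E_x[fG]\le\|H\|_1+\|\Pi(G-H)\|_2.$$
Hence $W\le\sqrt{2N/b}+2\sqrt{N/d}\le C\sqrt{N/d}$.

**The case $4\le k<\log d$.** Form $J\subseteq[d]$ by including each index independently with probability $1/k$. A set of size $l\in[k]$ meets $J$ in exactly one element with probability
$$\pi_l=\frac lk\Big(1-\frac1k\Big)^{l-1}\ge\frac l{ek}.$$
Let $\mathcal T$ consist of the subsets of $J^c$ of size at most $k-1$. For $i\in J$ and $x\in\{-1,1\}^{J^c}$, define
$$f_i(x)=\sum_{T\in\mathcal T}\hat f(T\cup\{i\})\chi_T(x),\qquad G_i(x)=\sum_{T\in\mathcal T}\frac{\xi_{T\cup\{i\}}}{\pi_{|T|+1}}\chi_T(x).$$
By orthogonality,
$$\langle\xi,\hat f\rangle=\xi_\emptyset\hat f(\emptyset)+\mathbb E_J\sum_{i\in J}\mathbb E_x[f_iG_i].\tag{5}$$

The multilinear extension of $f$ is bounded by $1$ on $[-1,1]^d$. For $y\in\{-1,1\}^J$, the polynomial $r\mapsto f(x,ry)$ has derivative $\sum_iy_if_i(x)$ at zero. Lemma 3 and Parseval's identity therefore give
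$$\sum_{i\in J}|f_i(x)|\le k,\qquad\sum_{i\in J}\|f_i\|_2^2\le1.\tag{6}$$

Set $V=\sum_{l<k}\binom dl\pi_{l+1}^{-2}$, so that $V\ge|\mathcal T|$. The numbers $\binom dl/(l+1)^2$ at least double at each step in this range. Thus
$$V\le2e^2\binom d{k-1}\le30kN/d.$$
By the second inequality in (4), and because the $i$-th coordinate of $z_j$ is a sign,
$$\mathbb E\,G_i(x)^2\le v(x):=\frac1n\sum_j\Big(\sum_{T\in\mathcal T}\frac{\chi_T(z_j)\chi_T(x)}{\pi_{|T|+1}}\Big)^2.$$
The function $v$ does not depend on $i$, and $\mathbb E_xv\le V$. By the first inequality in (4), the coefficient covariance of $G_i$ has norm at most $s=e^2k^2d$.

Apply Lemma 8(a) to each $G_i$ with the common choice $\tau^2=V+v$. By (6) and Cauchy–Schwarz, every $f\in\mathcal P_k$ satisfies
$$\sum_{i\in J}\mathbb E_x[f_iG_i]\le k\sqrt e\;\mathbb E_x\tau+\Big(\sum_{i\in J}\|\Pi(G_i-H_i)\|_2^2\Big)^{1/2}.$$
The right side does not involve $f$. Inserting it in (5) and using $\mathbb E|\xi_\emptyset|\le1$,
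$$W\le1+k\sqrt{2eV}+C\big(k^3\,12^kd^{5/2}\big)^{1/2}.$$
The sequence $\binom dk12^{-k}$ increases for $k\le c_0d$, so $N12^{-k}\ge\binom d412^{-4}\ge cd^4$. All three terms are therefore at most $C\sqrt{k^3N/d}$. ∎

### D.3 A random kernel sum

Let $K(x,z)=\langle\phi(x),\phi(z)\rangle/N$. For independent uniform points $z_j$ and signs $\sigma_j$, put
$$F(x)=\sum_{j=1}^n\sigma_jK(x,z_j).$$

**Lemma 9.** *If $n\ge N/d$, then $\mathbb E\|F\|_\infty\le301\sqrt{dn/N}$.*

*Proof.* Fix $x$ and write $K=K(x,z)$ for uniform $z$. Then $|K|\le1$ and $\mathbb EK^2=1/N$. We claim that
$$\mathbb E\,K^2e^{\lambda|K|}=\sum_{l\ge0}\frac{\lambda^l}{l!}\,\mathbb E|K|^{l+2}\le\frac3N\qquad\text{for }0\le\lambda\le d/300.\tag{7}$$
The term $l=0$ equals $1/N$. Put $a_0=d/(9ek)\ge2$.

Suppose $l\ge1$ and $a=l+2\le a_0$. Lemma 1 and $a\le3^l$ give
$$N\,\mathbb E|K|^a\le a^k(a^k/N)^{l/2}\le(9ak/d)^{kl/2}.$$
Since $9ak/d\le1/e$, $a\le3l$ and $ke^{1-k/2}\le2$,
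$$(9ak/d)^{k/2}\le(9ak/d)\,e^{1-k/2}\le54l/d.$$
The $l$-th term is thus at most $(54e\lambda/d)^l/N\le2^{-l}/N$.

For $a>a_0$ we use
$$\mathbb E|K|^a\le\mathbb E|K|^{a_0}\le(a_0k/d)^{ka_0/2}\le e^{-d/16}.$$
These terms sum to at most $e^{\lambda-d/16}\le e^{-d/20}$, which is at most $1/N$ for small $c_0$. This proves (7).

Since $\cosh u\le1+u^2e^{|u|}/2$, we get $\mathbb E\,e^{\pm\lambda F(x)}\le\exp(3n\lambda^2/(2N))$. Summing over both signs and all $2^d$ points, Jensen's inequality gives
$$\mathbb E\|F\|_\infty\le\frac d\lambda+\frac{3n\lambda}{2N}.$$
Take $\lambda=\sqrt{dN/n}/300$, which is at most $d/300$. ∎

### D.4 Proof of the lower bound in Theorem 1

Let
$$Y=\sum_j\sigma_jF(z_j)=\frac1N\Big\|\sum_j\sigma_j\phi(z_j)\Big\|_2^2.$$
Then $\mathbb EY=n$ and $\mathbb EY^2=n^2+2n(n-1)/N\le3n^2$. Hölder's inequality gives $(\mathbb E\sqrt Y)^2\ge(\mathbb EY)^3/\mathbb EY^2\ge n/3$.

The function $F/\|F\|_\infty$ belongs to $\mathcal P_k$, where we read $0/0$ as $0$. By Cauchy–Schwarz and Lemma 9,
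$$n\,\mathbb E\,\mathcal R_Z(\mathcal P_k)\ge\mathbb E\frac Y{\|F\|_\infty}\ge\frac{(\mathbb E\sqrt Y)^2}{\mathbb E\|F\|_\infty}\ge\frac n{903}\sqrt{\frac N{dn}}.\qquad∎$$

### D.5 Proof of Theorem 2

A $\gamma$-shattered sample has $\mathcal R_Z\ge\gamma$, so Theorem 1 gives the first upper bound. The second holds because $\mathcal P_k$ lies in a linear space of dimension $N$.

For the lower bound take
$$n=\Big\lfloor\min\Big\{\frac N{2408^2\gamma^2d},\frac N{1600}\Big\}\Big\rfloor.$$
Our assumptions imply $n\ge N/d\ge10$. By Lemma 9 and Markov's inequality, $2\gamma F\in\mathcal P_k$ with probability at least $3/4$.

Next, $F(z_j)-\sigma_j$ has second moment $(n-1)/N$. So $\sigma_jF(z_j)<1/2$ has probability at most $1/400$. With probability at least $3/4$, this happens for at most $n/100$ indices. Lemma 7, applied with $f=2\gamma F$ and $r=0$, gives $n/10$ shattered points. ∎

## E Results for quantum query algorithms

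In this appendix $\phi=\phi_t$.

### E.1 Proof of Theorem 3 and of the upper bound in Theorem 4

Work in the span of $\phi(z_1),\dots,\phi(z_n)$, which has dimension at most $D$. Take $\mu$ from Lemma 4 and set
$$\nu_j=\frac{\mu_j+1/n}2,\qquad B=\sum_j\nu_j\,\phi(z_j)\phi(z_j)^\top,\qquad v_j=B^{-1/2}\phi(z_j).$$
Then $\|v_j\|_2^2\le2D$ and $\sum_jv_jv_j^\top\preceq2nI$. Consequently $\sum_j(v_jv_j^\top)^2\preceq4DnI$.

For $f$ as in (1), put $M=B^{1/2}PB^{1/2}\succeq0$. Then $f(z_j)=v_j^\top Mv_j$ and $\operatorname{tr}M=\sum_j\nu_jf(z_j)\le1$. Therefore, for every sign vector,
$$\sup_{f\in\mathcal Q_t}\Big|\sum_j\sigma_jf(z_j)\Big|\le\Big\|\sum_j\sigma_jv_jv_j^\top\Big\|_{\rm op}.$$
The first part of Lemma 5 now proves Theorem 3.

The second part gives a sign vector $\sigma$ for which the right side is at most $8\sqrt{Dn}$. If the sample is $\gamma$-shattered, let $f_+$ and $f_-$ realize $\sigma$ and $-\sigma$. Then
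$$2\gamma n\le\sum_j\sigma_j\big(f_+(z_j)-f_-(z_j)\big)\le16\sqrt{Dn},$$
so $n\le64D/\gamma^2$. The bound $N_{2t}$ follows from linear dimension. ∎

### E.2 Proof of the lower bound in Theorem 4

The unit vector $\psi(z)=\phi(z)/\sqrt D$ can be prepared with $t$ queries (van Dam, 1998). Measuring it shows that
$$z\mapsto\tfrac12\big(1+\psi(z)^\top M\psi(z)\big)\ \text{ belongs to }\mathcal Q_t\tag{8}$$
for every real symmetric $M$ with $\|M\|_{\rm op}\le1$. We build $M$ from a resolvent. Set
$$L=\frac1{32\gamma}\ge32,\qquad n=\Big\lfloor\min\Big\{DL^2,\frac{D^2}{2^{21}9^t}\Big\}\Big\rfloor.$$
For small $c_0$ we have $n\ge10$. Draw independent uniform $z_j$ and $\sigma_j$, and define
$$\psi_j=\psi(z_j),\qquad A=\sum_j\sigma_j\psi_j\psi_j^\top,\qquad R=(A-\mathrm iLI)^{-1}.$$
Let $A_j$ and $R_j$ be the same matrices with the $j$-th summand omitted. All these resolvents have norm at most $1/L$. With $a_j=\psi_j^\top R_j\psi_j$, the Sherman–Morrison formula gives
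$$\psi_j^\top R\psi_j=\frac{a_j}{1+\sigma_ja_j}=a_j-\sigma_ja_j^2+\frac{a_j^3}{1+\sigma_ja_j}.\tag{9}$$

**The mean of $a_j$.** Multiplying all points coordinatewise by $z_j$ applies a diagonal sign matrix to their lifts. It preserves the law of the other points and sends $z_j$ to the all-ones vector. Hence $m=\mathbb E[a_j\mid z_j]$ is a constant, the same for all $j$.

We have $\mathbb E\,\psi_j^\top A_j^2\psi_j=(n-1)/D\le L^2$. Jensen's inequality gives
$$\operatorname{Im}m=\mathbb E\big[L\,\psi_j^\top(A_j^2+L^2I)^{-1}\psi_j\big]\ge\frac1{2L}.$$
Thus $1/(2L)\le|m|\le1/L$.

**The variance of $a_j$.** Condition on $z_j$. For $l\ne j$, let $R_{jl}$ be the resolvent with both summands omitted. By Sherman–Morrison,
$$|a_j-\psi_j^\top R_{jl}\psi_j|\le2|\psi_j^\top R_{jl}\psi_l|^2.$$
As a function of $z_l$, the quantity $\psi_j^\top R_{jl}\psi_l$ has degree at most $t$ and second moment at most $1/(L^2D)$. By Lemma 1, its fourth moment is at most $9^t/(L^4D^2)$. The Efron–Stein inequality now gives
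$$\mathbb E|a_j-m|^2\le\frac{4n\,9^t}{L^4D^2}\le\frac{2^{-19}}{L^4}.$$
Call $j$ good if $|a_j-m|\le1/(32L^2)$. Each index is good except with probability at most $1/512$. With probability at least $3/4$, all but at most $n/100$ indices are good.

**The measurement.** Let
$$M=-\frac1{8L}\operatorname{Re}\frac{R-mI}{m^2}.$$
This matrix is real and symmetric, with norm at most $\frac1{8L}\cdot\frac2L\cdot4L^2=1$. For good $j$, (9) yields
$$\big|8L\,\psi_j^\top M\psi_j-\sigma_j\big|\le4L^2\Big(|a_j-m|+|a_j^2-m^2|+\frac2{L^3}\Big)\le8L^2|a_j-m|+\frac8L\le\frac12.$$
So the function $f$ in (8) satisfies $\sigma_j(f(z_j)-\frac12)\ge1/(32L)=\gamma$ for all good $j$. Lemma 7 with $r=1/2$ gives $n/10$ shattered points. ∎

## F Results for learning

### F.1 Proof of Theorem 5

Let $\Psi(\theta)=\frac12\|\theta\|_q^2$ and $e_j=y_j-h_j(z_j)$. We use the standard inequality
$$\Psi(\theta+v)\le\Psi(\theta)+\langle\nabla\Psi(\theta),v\rangle+\tfrac{q-1}2\|v\|_q^2,$$
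with $q\le4$. Because $|y_j|\le1$, clipping gives $e_j\langle w_j,\phi_k(z_j)\rangle\le e_jh_j(z_j)$. Summing over $j$,
$$\Psi(\theta_{n+1})\le\eta\sum_je_jh_j(z_j)+\tfrac32\eta^2X^2\sum_je_j^2.$$
Hölder's inequality and Lemma 2 give
$$\eta\sum_je_jf(z_j)=\langle\hat f,\theta_{n+1}\rangle\le\tfrac12\beta_k^2+\Psi(\theta_{n+1}).$$
Combining the two displays,
$$2\sum_je_j\big(f(z_j)-h_j(z_j)\big)\le\frac{\beta_k^2}\eta+3\eta X^2\sum_je_j^2.\tag{10}$$
The left side is at least $\sum_j[e_j^2-(y_j-f(z_j))^2]$, and $e_j^2\le4$. The first choice of $\eta$ gives the first claim. If $y_j=f(z_j)$, the left side of (10) equals $2\sum_je_j^2$, and the second choice gives the second claim. ∎

### F.2 Proof of Theorem 6

**Upper bounds.** Theorem 1 and Lemma 6(a) give $C\Lambda N/(d\varepsilon^2)$. Lemma 6(b) gives $CN/\varepsilon$ and $CN_{2t}/\varepsilon$.

The bound $\mathrm{fat}_\gamma(\mathcal Q_t)\le64D/\gamma^2$ from Appendix E.1 holds at every scale. Lemma 6(c) therefore gives
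$$\mathcal R_Z(\mathcal Q_t)\le4\alpha+C\sqrt{D/n}\,\log^{3/2}(2/\alpha).$$
Take $\alpha=c\varepsilon$ and apply Lemma 6(a).

In Algorithm 1, $h_j$ is independent of $(z_j,y_j)$. By Theorem 5 and convexity of the loss, the output has expected excess loss at most $7\beta_kX/\sqrt n$. In the noiseless case it is at most $3\beta_k^2X^2/n$. With (2), this proves the bound on $n_{\rm re}$. Each iteration uses $O(kN)$ real operations, so Algorithm 1 and Lemma 6(b) together give the claim about running time.

**Lower bounds.** Appendices D.5 and E.2 use Lemma 7. They therefore supply $M_\gamma$ points on which the class realizes *exactly* every vector of values in $[r-\gamma,r+\gamma]$. Here $r\in\{0,1/2\}$, and $M_\gamma$ is at least the lower bound in Theorem 2 or Theorem 4.

For the agnostic bounds, take $\gamma=2\sqrt\varepsilon$ and the uniform distribution on these points. At point $j$, draw a label in $\{-1,1\}$ with mean $r+\gamma\sigma_j$, where $\sigma$ is uniform. The regression function belongs to the class, so the excess loss of a predictor $h$ is its mean squared distance from that function.

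Flipping $\sigma_j$ changes the law of the sample by Kullback–Leibler divergence at most $Cn\gamma^2/M_\gamma$. If $n\le cM_\gamma/\gamma^2$, Pinsker's inequality bounds the total variation distance by $1/2$. Since $(x-\gamma)^2+(x+\gamma)^2\ge2\gamma^2$ for all $x$, every learner then has
$$\mathbb E\big(h(z_j)-r-\gamma\sigma_j\big)^2\ge\gamma^2/2=2\varepsilon\quad\text{for each }j.$$
Hence $n_{\rm ag}\ge cM_\gamma/\gamma^2$, which gives both stated bounds.

For the noiseless bounds, take $\gamma=\gamma_0$, $M=M_{\gamma_0}-1$ and $\delta=4\varepsilon/\gamma_0^2\le1$. Give one point mass $1-\delta$ and value $r$. Give each of the other $M$ points mass $\delta/M$ and value $r+\gamma_0\sigma_j$.

If $n\le M/(2\delta)$, each of these $M$ points is unseen with probability at least $1/2$. Its sign is then independent of the data. The expected loss is therefore at least $\delta\gamma_0^2/2=2\varepsilon$, so $n_{\rm re}\ge cM/\varepsilon$. Finally, $M\ge cN/d$ for $\mathcal P_k$. For $\mathcal Q_t$ we have $M\ge cD$, because $D\ge9^t$. ∎
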